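# Pareto Dimension Determines How Hard It Is to Win a Borda Election by Changing Voter Perceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Misinformation can shift where voters believe a candidate stands. Wu, Estornell, Kong and Vorobeychik modeled such attacks in spatial elections and argued that diversity of opinion makes them hard to compute. We identify the relevant measure of diversity for constructive control. It is the dimension $\kappa$ of the voters' Pareto frontier, maximized over budget constraints.

Fix an $l_p$ norm, with $p$ a positive integer or $\infty$, and any finite set of rational opinions. On inputs of length $N$, control takes time $O(N^{\kappa+O(1)})$ for every scoring rule. Under the Exponential Time Hypothesis, it requires time $N^{\Omega(\kappa)-O(1)}$ for the Borda rule. The same bounds hold for binary issues when issues may be repeated and unanimous issues added. For $1<p<\infty$, the lower bound holds for every individual electorate, whatever the number of voters holding each opinion.

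For $p\in\{1,2,\infty\}$ we obtain a dichotomy. Unless $\mathrm{FPT}=\mathrm{W}[1]$, constructive Borda control on a recursively enumerable class of opinion sets is polynomial exactly when $\kappa$ is bounded on the class.

## 1 Introduction

Voters judge candidates by the positions they believe those candidates hold, and an attacker can distort these beliefs. Wu et al. [2022] formalized this threat in spatial voting theory. Voters and candidates are points in a space of issues, and voters prefer closer candidates. An adversary moves the perceived position of a target candidate within a ball. In *constructive control*, the aim is to make the target win.

Wu et al. showed that this problem is NP-hard in general. With a constant number of distinct opinions, they solved it in polynomial time for binary issues and for the $l_2$ and $l_\infty$ norms. They concluded that diversity of opinion protects elections. Their reductions, however, construct the voters, so they show only that *some* diverse electorates resist manipulation. This leaves open which electorates do, and whether counting opinions is the right way to measure diversity.

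We answer both questions for constructive Borda control. Each perceived position has a vector of distances to the voters' opinions. The adversary needs only those vectors that cannot be improved for one opinion without being worsened for another. We call the dimension of this set, maximized over budget balls, the *Pareto dimension* $\kappa$. Under $l_2$ it is the affine dimension of the opinions. Under $l_\infty$ it is the dimension of their tight span.

We show that for every fixed set of opinions, the exponent of the running time is proportional to $\kappa$, up to an additive constant. The upper bound holds for all scoring rules. The lower bound is for Borda and assumes the Exponential Time Hypothesis (ETH). Both cover every positive integer $p$, $p=\infty$, and binary issues with repeated and unanimous issues allowed. Wu et al. had left open negative results for $l_1$ and positive results for norms other than $l_2$ and $l_\infty$.

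For $1<p<\infty$, our reduction takes the electorate as given. It does not add, delete or move any voter, and chooses only the candidates and the budget. Thus *every electorate of large Pareto dimension has hard Borda elections*. For $l_1$, $l_\infty$ and binary issues, the reduction also chooses how many voters hold each opinion.

The number of opinions turns out to be a poor guide. Take equally spaced voters on the main diagonal of $\mathbb R^d$, one for each issue. Borda control for this left–right electorate is polynomial under $l_2$ and NP-hard under $l_3$.

**Related Work.** Lu et al. [2019] and Estornell et al. [2020] study attacks on the salience of issues. Crama et al. [1995] and Cleveland et al. [2025] study the placement of a product or candidate. Faliszewski et al. [2011] show that restricting preferences can remove the hardness of control. Our aim of classifying all restrictions on one side of the input follows the work of Grohe [2007] and Marx [2010] on constraint satisfaction.

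Several ingredients have precedents. Arbitrary profiles are Euclidean in sufficiently high dimension when the voters may be placed freely [Bogomolnaia and Laslier, 2007]. Borda shift bribery is W[1]-hard in the number of voters [Bredereck et al., 2016], and we borrow from that work the use of two opposed rankings to select a vertex. Our algorithm enumerates small bases, as in LP-type problems [Matoušek et al., 1996]. Eppstein and Löffler [2013] study polyhedra whose bounded faces have small dimension.

## 2 Preliminaries

An election has candidates $c_1,\dots,c_n$ and $m$ voters, all points of $\mathbb Q^d$. Voters rank candidates by $l_p$ distance, where $p$ is a fixed positive integer or $\infty$. The original rankings have no ties. A scoring rule is a non-increasing rational vector given in the input. Under Borda, a voter gives a candidate one point for each candidate ranked below it. Voters are listed individually, and $N$ is the input length.

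The adversary replaces the target $c_1$ by a point $x$ of the ball $B=\{x:\|x-c_1\|_p\le\epsilon\}$, where $\epsilon>0$ is rational. Ties in distance favor $x$, and $x$ *wins* if no rival has a higher score. It wins *with margin* $\mu$ if it would still win were all its distances to voters larger by $\mu$. Decreasing these distances never turns a winner into a loser.

For a finite set $Q=\{q_1,\dots,q_h\}\subset\mathbb Q^d$ of *opinions*, $\mathrm{RVPM}_p(Q)$ asks whether some $x\in B$ wins, on instances whose voters all lie in $Q$. The *profile* of $x$ is $D(x)=(\|x-q_j\|_p)_{j\in[h]}$. Put
$$K=\{y\in\mathbb R^h: y\ge D(x)\text{ for some }x\in B\}.$$
This set is closed and convex. Its coordinatewise minimal points form the *frontier* $F(Q,B)\subseteq D(B)$. The frontier is semialgebraic, so its dimension is well defined.

**Definition 1.** The *Pareto dimension* $\kappa_p(Q)$ is the maximum of $\dim F(Q,B)$ over balls $B$ with rational center and radius.

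We have $\kappa_p(Q)\le\min\{d,h-1\}$. Deleting opinions cannot increase $\kappa_p$, since every minimal profile for a subset is a projection of a minimal profile for $Q$.

For $1<p<\infty$, let $u_j(x)=\|x-q_j\|_p^p$. Let $\rho_p(Q)$ be the maximum over $z$ of the rank of $\nabla u_1(z),\dots,\nabla u_h(z)$. For $Q\subseteq\{0,1\}^d$, let $\Gamma(Q)$ consist of the vectors $\pm(2q_{j,i}-1)_{j\in[h]}$ for $i\in[d]$. Proofs omitted from the main text are in the Supplement.

**Proposition 1.**

1. $\kappa_2(Q)$ is the affine dimension of $Q$.
2. For $1<p<\infty$, $\rho_p(Q)-1\le\kappa_p(Q)\le\rho_p(Q)$.
3. $\kappa_\infty(Q)$ is the dimension of the tight span of $Q$, that is, of the set of minimal vectors $y$ with $y_j+y_l\ge\|q_j-q_l\|_\infty$ for all $j,l$.
4. For $Q\subseteq\{0,1\}^d$, $\kappa_1(Q)$ is the largest affine dimension of a subset of $\Gamma(Q)$ lying in a hyperplane with a strictly positive normal.

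Our reductions start from $k$-Clique on a graph $H$ with vertices $1,\dots,\nu-1$. Under ETH there is $\gamma_0>0$ such that for no $k\ge3$ can this be solved in time $O(\nu^{\gamma_0k})$. This follows from the exponential lower bound for 3-Coloring [Impagliazzo et al., 2001] by splitting the vertices into $k$ groups and listing the colorings of each group.

We encode $H$ by *clauses* on integers $\ell_1,\dots,\ell_{2k}$. Indices $i$ and $k+i$ are *partners*, and $i'$ denotes the partner of $i$. The clauses are:

- $(\ell_i\ge1)$ for $i\in[2k]$;
- $(\ell_i\ge\theta)\vee(\ell_{i'}\ge\nu+1-\theta)$ for $i\in[k]$ and $\theta\in[\nu]$;
- $(\ell_i\ge a+1)\vee(\ell_{i'}\ge\nu-a+1)\vee(\ell_l\ge b+1)\vee(\ell_{l'}\ge\nu-b+1)$ for $i<l\le k$ and vertices $a,b$ that are equal or nonadjacent.

Let $E=O(k^2\nu^2)$ be the number of clauses. All their thresholds lie in $[\nu]$.

**Lemma 1.** If $H$ has a $k$-clique, some $\ell\in[\nu-1]^{2k}$ satisfies all clauses and has $\ell_i+\ell_{i'}=\nu$ for all $i$. Conversely, suppose $\ell\in\mathbb Z^{2k}$ satisfies all clauses and $\sum_{i\le k}\pi_i(\ell_i+\ell_{i'}-\nu)\le0$ for some positive $\pi_i$. Then $H$ has a $k$-clique.

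*Proof.* For the first claim, let $\ell_1,\dots,\ell_k$ be the clique. For the second, the first two kinds of clauses give $\ell_i+\ell_{i'}\ge\nu$; take $\theta=\ell_i+1$ when $\ell_i<\nu$. So equality holds for every $i$, and each $\ell_i$ is a vertex. The third kind then says that $\ell_1,\dots,\ell_k$ are distinct and pairwise adjacent. ∎

## 3 Binary-Valued Issues

With binary issues, all positions, including $x$, lie in a Boolean cube. The budget allows $\lfloor\epsilon^p\rfloor$ flips, where $p<\infty$.

A fixed cube has only finitely many positions, so we fix the pattern of disagreement instead. A *blow-up* of $Q\subseteq\{0,1\}^d$ is obtained by repeating issues and adding issues on which all opinions agree. An instance of $\mathrm{BVPM}(Q)$ consists of a blow-up of $Q$ and a binary control instance whose voters lie in it.

**Theorem 1.** Let $Q\subseteq\{0,1\}^d$ and $\kappa=\kappa_1(Q)$. Then $\mathrm{BVPM}(Q)$ can be solved in time $f(h)N^{\kappa+O(1)}$ for arbitrary scoring rules, for a computable $f$. Under ETH, there are absolute constants $\alpha,C>0$ such that it cannot be solved in time $O(N^{\alpha\kappa-C})$ for Borda.

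*Proof.* The lower bound is proved in Supplement A.3. For the algorithm, let $Q'$ be the blow-up. Proposition 1(4) gives $\kappa_1(Q')=\kappa$, because a hyperplane with positive normal through $\pm\mathbf 1$ contains no other sign vector.

Flipping an issue adds a vector $g\in\{\pm1\}^h$ to the profile $y^0$ of Hamming distances. Suppose $b_g$ issues have effect $g$. The attainable profiles are
$$y^0+\sum_g x_g\,g,\qquad x_g\in\mathbb Z,\quad 0\le x_g\le b_g,\quad \sum_gx_g\le\lfloor\epsilon^p\rfloor .$$
Dropping integrality gives a polytope $Y$ of profiles, whose number of faces is bounded in terms of $h$. Its minimal points form an $l_1$ frontier of $Q'$, so they lie on faces of dimension at most $\kappa$.

It suffices to examine the minimal attainable profiles. Such a profile $\hat y$ solves the integer program that minimizes $\sum_jy_j$ subject also to $y\le\hat y$. By Cook et al. [1986], every optimal integer solution is close to an optimal fractional one. The $l_\infty$ distance is at most the number of variables times the largest subdeterminant. The profile of that fractional solution is minimal in $Y$. Hence $\hat y$ lies within a distance depending only on $h$ of a face of dimension at most $\kappa$.

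Each such face lies in $[0,N]^h$, so its neighborhood contains at most $f(h)N^\kappa$ integer points. Integer programming in fixed dimension [Lenstra, 1983] lets us list these points and test whether each is attainable. We then check whether an attainable one wins. ∎

## 4 Real-Valued Issues

### 4.1 Hardness Results

We start with the smooth norms, where the voters can be prescribed completely.

**Theorem 2.** Let $1<p<\infty$. Suppose we are given any electorate with opinion set $Q$, a graph $H$, and $k$ with $2k+3\le\rho_p(Q)$. In polynomial time we can compute candidates, a budget and $\mu>0$ such that, with exactly the given voters and the Borda rule:

- if $H$ has a $k$-clique, some $x\in B$ wins with margin $\mu$;
- otherwise, no $x\in B$ wins.

For a fixed electorate, the time is $O(\nu^{C_0})$ for an absolute constant $C_0$.

The difficulty is that there may be far more voters than dimensions, so their preferences cannot be set independently. The next lemma finds a small region in which they act as independent blocs.

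**Lemma 2.** In polynomial time, the voters can be partitioned into $r\ge\rho_p(Q)-1$ nonempty blocs, of sizes $w_1,\dots,w_r$, with the following property. Given positive rationals $S,L,\tau$, we can compute in polynomial time a ball $B$, a rational affine map $P:\mathbb R^r\to\mathbb R^d$, and functions $s_j(x)$ strictly decreasing in the distance from $x$ to voter $j$, such that:

(a) if $\|\xi\|_\infty\le L$, then $|s_j(P(\xi))-\xi_i|\le\tau$ for each voter $j$ of each bloc $i$;

(b) if also $\sum_iw_i\xi_i\le S+\frac18$, then $P(\xi)\in B$;

(c) if $x\in B$ and $s_j(x)\ge-1$ for all $j$, then some $\xi$ with $\sum_iw_i\xi_i\le S+\frac12$ satisfies $s_j(x)\le\xi_i+\tau$ for each voter $j$ of each bloc $i$.

*Proof.* Index the functions $u_j$ by voters. We first find a rational point $z$ at which the gradients have rank $\rho_p(Q)$.

Column $i$ of the Jacobian depends only on $z_i$, and is polynomial of degree $p-1$ on each of at most $h+1$ intervals. Sample $p$ rational values in each interval. The sampled columns span all possible values of that column. By multilinearity of minors, the maximum rank is attained at sampled values. Matroid intersection finds the best choice of one sample per issue.

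Now increase $z_1$ beyond the first coordinate of every voter. The rank becomes $r\ge\rho_p(Q)-1$. Every vector $g_j=-\nabla u_j(z)$ has a negative first coordinate, so these vectors generate a pointed cone. By linear programming, find a chain of its faces
$$\{0\}=C_0\subset C_1\subset\dots\subset C_r,\qquad\dim C_i=i.$$
Bloc $i$ consists of the voters with $g_j\in C_i\setminus C_{i-1}$. Choose a leader $j_i$ in each bloc. Since $C_{i-1}$ is a facet of $C_i$, every voter $j$ of bloc $i$ has
$$g_j=\sum_{l\le i}\beta_{jl}\,g_{j_l}\qquad\text{with }\beta_{ji}>0.$$

For small $\delta,\sigma>0$ and $j$ in bloc $i$, define
$$\xi_i(x)=\frac{\langle g_{j_i},x-z\rangle}{\sigma\delta^{r-i}},\qquad s_j(x)=\frac{u_j(z)-u_j(x)}{\sigma\delta^{r-i}\beta_{ji}}.$$
Convexity gives, for every $x$,
$$s_j(x)\le\xi_i(x)+\sum_{l<i}\frac{\beta_{jl}}{\beta_{ji}}\,\delta^{i-l}\,\xi_l(x).\tag{1}$$
Choose $\delta$ so that the sum in (1) has absolute value at most $\tau/2$ whenever $\|\xi(x)\|_\infty\le L+S+m+1$. In the rest of the proof, $O(\cdot)$ hides computable factors of polynomial bit length that are independent of $\sigma$.

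Take rational vectors $e_1,\dots,e_r$ dual to $g_{j_1},\dots,g_{j_r}$, and put $P(\xi)=z+\sigma\sum_i\delta^{r-i}\xi_ie_i$. Then $\xi_i(P(\xi))=\xi_i$. Since $p\ge2$, the gradients are locally Lipschitz. At $x=P(\xi)$ with $\|\xi\|_\infty\le L$, the two sides of (1) therefore differ by $O(\sigma)$. This gives (a) for small $\sigma$.

Write $\sum_iw_i\xi_i(x)=\langle b,x-z\rangle/\sigma$, where $b\ne0$ is independent of $\sigma$. Let $v$ maximize $\langle b,\cdot\rangle$ on the unit ball, and put $z'=z+\sigma(S+\frac14)v/\langle b,v\rangle$. Consider the unit ball centered at $z'-v$. The maximum of $\sum_iw_i\xi_i(x)$ on it is $S+\frac14$. For $x=P(\xi)$ as in (b),
$$\|x-z'+v\|_p^p=1+p\frac{\langle b,x-z'\rangle}{\langle b,v\rangle}+O(\sigma^2)\le1-\frac{p\sigma}{8\langle b,v\rangle}+O(\sigma^2).$$
Take $\sigma$ small, of polynomial bit length. Let $B$ be the unit ball about any rational point within $\sigma^2$ of $z'-v$. Then (b) holds, and $\sum_iw_i\xi_i(x)\le S+\frac12$ on $B$.

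For (c), apply (1) to the leaders to get $\xi_i(x)\ge-1$ for all $i$. The bound on the weighted sum gives $\|\xi(x)\|_\infty\le S+m+1$. Now (1) proves (c) with $\xi=\xi(x)$. ∎

*Proof of Theorem 2.* There are at least $2k+2$ blocs. Call a smallest one *low*, and let $w_*$ be its size. Call another *high*. Relabel $2k$ further blocs as the *choice* blocs $1,\dots,2k$. Put
$$R=mE+2,\qquad R_i=Rw_{i'},\qquad S=R\nu\sum_{i\le k}w_iw_{i'},\qquad\eta=\frac1{10m}.$$

*The rivals.* There is one *clause rival* for each clause $e\in[E]$, together with *fillers* and *floor rivals*. Each rival receives a *mark* in each bloc, and will be placed at $P(\xi)$, where $\xi$ is its vector of marks. The positive marks are as follows.

- In choice bloc $i$, divide the marks $1,\dots,\nu R_i$ into $\nu$ consecutive segments of length $R_i$. The clauses containing $(\ell_i\ge\theta)$ take the highest marks of segment $\theta$. New fillers take the remaining marks.
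- Let $X=m(\nu Rm+E)$ and $J=2X+S+2m$. In the high bloc, use the marks $S+2,\dots,S+1+EJ$. Clause $e$ takes $S+1+eJ$, and new fillers take the rest.

All other marks are negative and equally spaced in $[-2\eta,-\eta]$. Outside the low bloc, their order from the top is clause rivals, fillers, floor rivals. The floor rivals have the same internal order in every bloc.

To order the low bloc, consider the *base ranking*, in which every voter puts the target between the positive and the negative marks. Let $\Delta_e$ be the lead of clause rival $e$ over the target from all blocs but the low one. Each high voter contributes $eJ$, and the other voters together contribute at most $X$ in absolute value. Hence the integers
$$t_e=\lceil(\Delta_e-S)/w_*\rceil-1$$
are positive and strictly increasing.

Let $n_0$ count the clause rivals and fillers, and use $n_1=t_E+m(n_0+2)$ floor rivals. In the low bloc, put clause rival $e$ in place $t_e$ among the rivals. Fill the rest of the first $n_1+E$ places with floor rivals, and put the fillers last. Then in the base ranking,
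$$\text{every clause rival leads the target by an amount in }(S,\,S+w_*].\tag{2}$$

Apply Lemma 2 with $\tau=\eta/(3n)$ and with $L$ exceeding all marks. By (a), voters rank the rivals strictly by their marks. Let $c_1$ be the center of $B$. A line meets each sphere at most twice, so we can choose this center to tie with no rival. There are polynomially many candidates in $m$ and $\nu$. For a fixed electorate, all numbers have $O(\log\nu)$ bits.

*Suppose $H$ has a $k$-clique.* Take $\ell$ from Lemma 1. Let $\xi_i=\ell_iR_i+\eta$ in the choice blocs and $\xi_i=0$ elsewhere. By (b), $P(\xi)\in B$.

Relative to the base ranking, the target gains exactly $S$ points. It overtakes each clause rival in a whole bloc, which costs that rival at least $w_*$ points. By (2), no clause rival is ahead. A filler trails by more than $n_1$ with each low voter and leads by at most $n_0$ with any other voter. The floor rivals trail with every voter. So the target wins. Its $s_j$-values differ from those of the rivals by at least $\eta/3$, which yields a margin $\mu$ of polynomial bit length.

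*Suppose $x\in B$ wins.* If $s_j(x)<-3\eta$, then voter $j$ ranks $x$ last. The first floor rival then leads by at least $n_1$ with this voter and trails by at most $n_0+1$ with each other voter. That is impossible, so $s_j(x)\ge-3\eta$ for all $j$.

Take $\xi$ from (c) and put $\zeta_i=\xi_i+4\eta\ge0$. A voter of bloc $i$ ranks $x$ above a rival only if that rival's mark is at most $\zeta_i$. Also
$$\sum_iw_i\zeta_i<S+1.\tag{3}$$
The positive marks of a bloc are distinct integers. By (3), the target gains at most $S$ points over the base ranking and reaches no positive mark of the high bloc. By (2), every clause rival must have lost a point, so it is overtaken at a positive mark of a choice bloc.

Let $\ell_i$ be the last segment of bloc $i$ in which some voter ranks $x$ above a clause rival, or $0$ if there is none. Then $\ell$ satisfies all clauses, and $\zeta_i\ge\ell_iR_i-E$. By (3),
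$$R\sum_{i\le k}w_iw_{i'}(\ell_i+\ell_{i'}-\nu)<mE+1<R.$$
The sum is an integer, so it is at most $0$. Lemma 1 gives a $k$-clique. ∎

Lemma 2 needs a ball whose boundary has a prescribed normal. The $l_1$ and $l_\infty$ balls have only finitely many facet normals. For these norms we enforce the budget of Lemma 1 through the target's own score.

**Theorem 3.** Let $p\in\{1,\infty\}$. Given $Q$ and $B$ with $\dim F(Q,B)\ge2k+2$, we can reduce $k$-Clique to $\mathrm{RVPM}_p(Q)$ under Borda in time $f(Q,B)\nu^{C_0}$, where $f$ is computable and $C_0$ is absolute.

### 4.2 Constant Pareto Dimension

We now show that at most $\kappa$ opinions determine a successful attack. For $t\in(\mathbb R\cup\{\infty\})^h$ and $I\subseteq[h]$, let
$$K(t,I)=\{y\in K:y_j\le t_j\text{ for all }j\in I\}.$$
When this set is nonempty, let $y(t,I)$ be its unique point of least Euclidean norm. As $K$ lies in the nonnegative orthant, this point belongs to $F(Q,B)$.

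**Lemma 3.** If $K(t,[h])\ne\emptyset$ and $\dim F(Q,B)\le\kappa$, then $y(t,[h])=y(t,I)$ for some $I$ with $|I|\le\kappa$.

*Proof.* The projection of $F(Q,B)$ to any $\kappa+1$ coordinates has measure zero. So there are vectors $t^s\ge t$ converging to $t$ such that no point of the frontier agrees with $t^s$ in $\kappa+1$ coordinates. At most $\kappa$ of the constraints $y_j\le t^s_j$ are then tight at $y(t^s,[h])$.

Pass to a subsequence on which the tight set is a fixed $I$. Removing slack constraints from a convex program does not change its optimum, so $y(t^s,[h])=y(t^s,I)$.

For any $I'\subseteq[h]$, the points $y(t^s,I')$ have norm at most $\|y(t,I')\|_2$, and their limit points lie in $K(t,I')$. By uniqueness, they converge to $y(t,I')$. Apply this to $I'=I$ and $I'=[h]$. ∎

**Theorem 4.** For arbitrary scoring rules, the following hold.

1. For every $p$ and fixed $Q$, $\mathrm{RVPM}_p(Q)$ can be decided in time $O(N^{\kappa_p(Q)+C})$, where $C$ is absolute.
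2. Let $Q$ be part of the input, along with a bound $\kappa\ge\kappa_p(Q)$. For $p\in\{1,2,\infty\}$, the problem can be decided in time $N^{O(\kappa+1)}$.
3. In the setting of (2), for any $p$ and a given rational $\mu\in(0,\frac12)$, a winning point can be found in time $N^{O(\kappa+1)}\log^{O(1)}(1/\mu)$ whenever some point of $B$ wins with margin $\mu$.

*Proof.* Suppose $x^*$ wins. Let $t_j$ be the least distance from $q_j$ to a rival that is at least $D_j(x^*)$, or $\infty$ if there is none. Every profile $y\le t$ wins. By Lemma 3, $y(t,I)$ is such a profile for some $I$ of size at most $\kappa$.

We therefore enumerate these sets $I$, together with a rival defining $t_j$ for each $j\in I$. There are at most $(hn)^\kappa$ choices. For each feasible choice, we test whether $y(t,I)$ wins.

(1) Feasibility, and each comparison of $y_j(t,I)$ with a rival's distance, is a first-order sentence over the reals. Its size, apart from its coefficients, depends only on $p$ and $Q$. Such sentences can be decided in time polynomial in the coefficient length, with an absolute exponent [Basu et al., 2006].

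(2) For $p\in\{1,\infty\}$, computing $y(t,I)$ is a convex quadratic program of polynomial size. It can be solved exactly in polynomial time [Kozlov et al., 1980].

For $p=2$, project $x$ onto the affine hull of $Q\cup\{c_1\}$. This increases no relevant distance and leaves at most $\kappa+1$ variables. The outcome depends on the signs of at most $hn$ quadratic polynomials. Their realizable sign patterns can be listed in time $N^{O(\kappa+1)}$ [Basu et al., 2006].

(3) Define $t$ from $D(x^*)+\mu\mathbf 1$ instead. Replace every rival distance $t_j$ by a rational $t'_j\in[t_j-\mu/2,\,t_j-\mu/4]$, and apply Lemma 3 to $t'$. For the resulting $I$, the set
$$\{x\in B:D_j(x)\le t'_j\text{ for }j\in I\}$$
contains a ball of radius $\min\{\epsilon,\mu/4\}$, obtained by shrinking $B$ toward $x^*$. The ellipsoid method [Grötschel et al., 1988] finds a rational point $x$ of this set that minimizes $\|D(x)\|_2^2$ to within $(\mu/4)^2$. Since $y(t',I)$ is the least-norm point of a convex set containing $D(x)$,
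$$\|D(x)-y(t',I)\|_2^2\le\|D(x)\|_2^2-\|y(t',I)\|_2^2\le(\mu/4)^2.$$
As $y(t',I)\le t'$, we get $D(x)\le t$, so $x$ wins. Whether a rational point wins can be checked exactly. ∎

### 4.3 Classifying Electorates

The two preceding subsections give matching bounds.

**Theorem 5.** Assume ETH. There are absolute constants $\alpha,C>0$ such that, for every $p$ and every $Q$, $\mathrm{RVPM}_p(Q)$ under Borda can be solved in time $O(N^{\kappa_p(Q)+C})$ and cannot be solved in time $O(N^{\alpha\kappa_p(Q)-C})$. For $1<p<\infty$, this remains true when the voters are any fixed electorate with opinion set $Q$.

*Proof.* The upper bound is Theorem 4(1). Put $k=\lfloor(\kappa_p(Q)-3)/2\rfloor$. By Theorems 2 and 3 and Proposition 1(2), an $O(N^a)$ algorithm solves $k$-Clique in time $O(\nu^{C_0(a+1)})$. For $k\ge3$, this forces $a>\gamma_0k/C_0-1$. Smaller $k$ are covered by increasing $C$. ∎

**Corollary 1.** Assume $\mathrm{FPT}\ne\mathrm W[1]$, and let $\mathcal Q$ be a recursively enumerable class of opinion sets. For $p\in\{1,2,\infty\}$, constructive Borda control with voters drawn from a member of $\mathcal Q$ is in P if and only if $\kappa_p$ is bounded on $\mathcal Q$. For other $p$, the same criterion holds for the margin problem of Theorem 4(3).

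*Proof.* If $\kappa_p$ is bounded, use Theorem 4. Otherwise, given $k$, search for a member of $\mathcal Q$ (and a ball, if $p\in\{1,\infty\}$) meeting the hypothesis of Theorem 2 or 3. The search time depends only on $k$. A polynomial control algorithm would then put Clique in FPT. ∎

Three examples show how the criterion differs from counting opinions or issues.

*A left–right spectrum.* Place one voter at each point $j\mathbf 1\in\mathbb R^d$ for $j\in[d]$. The Jacobian has entries $p\operatorname{sign}(z_i-j)|z_i-j|^{p-1}$. For even $p$ these are polynomials of degree $p-1$, so $\kappa_p\le p$. For odd $p\ge3$, the $d$ functions are linearly independent, since each fails to be smooth at a different point. Hence $\rho_p=d$, and Theorem 2 makes Borda control on this family NP-hard.

*Nested opinions.* Place one voter at each point $(1^j,0^{d-j})$ for $0\le j\le d$. Then $\kappa_2=d$, so Borda control is NP-hard under $l_2$. The set $\Gamma(Q)$ is a union of two chains, and a hyperplane with positive normal meets each chain at most once. So $\kappa_1\le1$, and control is polynomial under $l_1$.

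*Hierarchies of factions.* If the $l_\infty$ distances between opinions form a tree metric, the tight span is a tree [Dress, 1984]. Control is then polynomial for any number of opinions and issues.

## 5 Conclusion

For constructive Borda control, the form of diversity that creates computational difficulty is Pareto dimension. Under ETH, it determines the exponent of the running time for every set of opinions, up to absolute constants. Under the smooth norms, it does so for every individual electorate.

The lower bounds concern worst-case candidates. They also need a rule with many score levels: under plurality, a fixed $Q$ leaves only $2^h$ coalitions to test. Classifying growing opinion sets under plurality remains open, as does the classification for destructive control. We also leave open whether voter counts can be prescribed under $l_1$ and $l_\infty$, and whether the margin in Theorem 4(3) can be removed.

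## Supplementary Materials

## A Missing Proofs

For $p\in\{1,\infty\}$, the set $K$ is a rational polyhedron with recession cone $\mathbb R^h_{\ge0}$. Its frontier is the union of its bounded faces, which are the faces exposed by strictly positive vectors.

### A.1 Proof of Proposition 1

(1) By convexity, a minimal profile minimizes some convex combination of the squared distances over $B$. The minimizer is the projection onto $B$ of the corresponding point of $\operatorname{conv}Q$. The frontier thus lies in a semialgebraic image of $\operatorname{conv}Q$, which gives the upper bound.

If $B\supseteq Q$, each point of $\operatorname{conv}Q$ is the unique minimizer of such a combination, so its profile is minimal. Since $D$ is injective on the affine hull of $Q$, equality follows.

(2) The map $u=(u_j)_j$ is piecewise polynomial of rank at most $\rho=\rho_p(Q)$. Its image therefore has dimension at most $\rho$.

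For the lower bound, keep only $\rho$ opinions whose gradients at some $z$ are independent. Take a ball with outer normal $-\sum_j\nabla u_j(z)$ at $z$. Then $z$ is the unique minimizer of $\sum_ju_j$ on it. For a nearby rational ball $B$, the minimizer $z'$ is near $z$, so the gradients there remain independent.

Thus $z'$ is a boundary point, and the derivative of $u$ maps the tangent halfspace of $B$ at $z'$ onto $\{y:\sum_jy_j\ge0\}$. So the convex set $u(B)+\mathbb R^\rho_{\ge0}$ has the unique inner normal direction $\mathbf 1$ at $u(z')$. Nearby boundary points have strictly positive normals and are therefore minimal. They form a set of dimension $\rho-1$.

(3) Pairwise intersecting boxes have a common point. Hence $K$ is described by
$$y_j+y_l\ge\|q_j-q_l\|_\infty\quad\text{and}\quad y_j\ge\|q_j-c_1\|_\infty-\epsilon\qquad(j,l\in[h]).$$
For large $\epsilon$, the frontier is the tight span.

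For any $\epsilon$, take a bounded face and form the graph of pair constraints that are tight on it. The dimension of the face is the number of bipartite components containing no tight budget constraint. By minimality, each vertex of these components is on an edge. Restricting to these opinions maps the face injectively into their tight span. That tight span has dimension at most that of $Q$, by the projection argument of Section 2.

(4) Fix $\lambda>0$. Moving one coordinate away from the center of $B$ spends budget at unit rate. It changes the profile at a piecewise constant rate $g\in\Gamma(Q)\cup\{\pm\mathbf 1\}$, with $\langle\lambda,g\rangle$ non-decreasing along the way.

Let $\theta\ge0$ be a Lagrange multiplier for minimizing $\langle\lambda,D(x)\rangle$ over $B$. Every minimizer traverses all stretches with $\langle\lambda,g\rangle<-\theta$ and none with $\langle\lambda,g\rangle>-\theta$. If $\theta>0$, it also exhausts the budget.

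Two optimal profiles therefore differ by a combination of vectors with $\langle\lambda,g\rangle=-\theta$. If $\theta>0$, the coefficients sum to zero. If $\theta=0$, the set of these vectors is symmetric, so its linear and affine dimensions agree. Each of $\pm\mathbf 1$ is the only sign vector on its hyperplane. This proves the upper bound.

Conversely, by symmetry of $\Gamma(Q)$, we may write a given hyperplane as $\langle\lambda,g\rangle=-\theta$ with $\theta\ge0$. Choose the center in $\{0,1\}^d$ so that the effect $g$ of every flip has $\langle\lambda,g\rangle\le0$. If $\theta=0$, take $\epsilon=d$. Otherwise, let $\epsilon$ be the number of issues with $\langle\lambda,g\rangle<-\theta$, plus half the number with equality. All sufficiently small combinations of the above kind then occur. ∎

### A.2 Proof of Theorem 3

Constants in this proof may depend on $Q$ and $B$. Exponents of $\nu$ are absolute. The objects in Steps 1 and 2 can all be chosen rational and computed from $Q$ and $B$.

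**Step 1: a flat piece of the frontier.** Let $M$ be a bounded face of $K$ of maximum dimension $r\ge2k+2$, with direction space $T$.

We claim that every nonnegative vector in $T^\perp$ is minimized over $K$ on $M$. The normal cone of $M$ is full-dimensional in $T^\perp$ and contains a positive vector. Vectors on its relative boundary expose larger faces, so they are not strictly positive. By connectedness, the cone contains all strictly positive vectors of $T^\perp$. The claim follows by closure.

Regard each coordinate $y_j$ as a functional on $T$. Discard the zero functionals, and keep one opinion from each class of positively proportional ones. Call the set kept $A$. Start from a positive vector in $T^\perp$ and transfer the weight of each class, suitably scaled, to its representative. By the claim, this gives positive weights $(\lambda_j)_{j\in A}$ such that $\sum_{j\in A}\lambda_jy_j$ is minimized on $M$.

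The set $X=\{x\in B:D(x)\in M\}$ is convex and $D$ is affine on it, because distances are convex and points of $M$ are minimal. Choose $z$ in its relative interior, and put $y^*=D(z)$.

For distinct $j,l\in A$, the functions $y_j$ and $y_j-y_l$ are nonconstant on $M$. So we may require $y_j^*>0$ and
$$y_j^*-y_l^*\ne\langle a,q_l-q_j\rangle\tag{4}$$
for every facet $\langle a,\cdot\rangle\le1$ of the unit ball. With the triangle inequality, (4) gives
$$y_l^*<y_j^*+\|q_j-q_l\|_p.\tag{5}$$

Let $\sigma$ be the reciprocal of a sufficiently large constant multiple of $\nu^2$. Define $s_j(x)=\lambda_j(y_j^*-D_j(x))/\sigma$ for $j\in A$. Then
$$\sum_{j\in A}s_j(x)\le0\ \text{ on }B,\quad\text{with equality on }X.\tag{6}$$

Choose $r$ opinions of $A$ whose functionals form a basis, and call them *basic*. There are fixed linear maps $P_0$ and $G$ with the following property. Whenever $\sigma\|\xi\|_\infty$ is below a fixed constant, the point $P(\xi)=z+\sigma P_0\xi$ lies in $X$ and has $s(P(\xi))=G\xi$. The basic rows of $G$ form the identity, and no row is zero.

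The budget ball of our instance is $B'=z+C_1\sigma\nu(B-z)\subseteq B$. The constant $C_1$ is chosen so that $P(\xi)\in B'$ whenever $\|\xi\|_\infty\le\nu$. On $B'$ we have $|s_j|<L$ for an integer $L=O(\nu)$ with $L\ge\nu$.

Label $2k$ basic opinions $1,\dots,2k$ and call them *heavy*. Call the rest of $A$ *light*. Label two light basic opinions $+$ and $-$.

**Step 2: rivals that matter to one opinion.** Let $B_j$ be the ball of radius $y_j^*$ about $q_j$. For each $j\in A$, we find a point $x_j\in\partial B_j$ that lies outside some heavy ball and on no other sphere $\partial B_l$ with $l\in A$.

Fix a heavy $i\ne j$. By (5), some interior point of $B_j$ lies outside $B_i$. The ray from $z$ through this point leaves $B_j$ outside $B_i$, through a facet whose hyperplane misses $z$.

No other $B_l$ has a facet in this hyperplane. Equal outer normals are excluded by (4). Opposite outer normals would put the common point $z$ in the hyperplane. A generic point of the facet near the exit point therefore serves as $x_j$.

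A *$j$-marker* is a rival near $x_j$ on the ray from $q_j$ through $x_j$. We can give it any prescribed $s_j$-value of order $O(\nu^2)$. For $l\ne j$, its $s_l$-value has magnitude $\Omega(1/\sigma)$. Every candidate other than a marker will have all its $s$-values of order $O(\nu^2)$. By the choice of $\sigma$, each opinion $l\neq j$ ranks a $j$-marker above all such candidates or below all of them. Some heavy opinion other than $j$ ranks it below.

To avoid ties, shift each rival slightly when it is inserted, along a fixed direction parallel to no facet of the unit ball. Such a line meets each sphere at most twice. So one of $2hn+1$ equally spaced shifts avoids ties with the earlier candidates, including the center of $B'$. The shifts can be of inverse polynomial size and preserve all strict orders specified below.

**Step 3: the election.** Put
$$\omega=h(E+2)+1,\quad\gamma=3\omega,\quad W=4kL\gamma,\quad\Lambda=WE+\gamma,\quad\tau=\frac1{2k\Lambda}.$$
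Each heavy opinion has $W$ voters and each light opinion has one.

There are *core rivals* $e=0,\dots,E$. Rival $e\ge1$ represents clause $e$. Core rival $e$ is placed at $P(\xi)$, where:

- $\xi_i=\theta-\tau/2$ if its clause contains $(\ell_i\ge\theta)$;
- $\xi_-=-(L+1+e)$;
- all other coordinates equal $L+1+e$.

For each heavy $i$ and integer $\theta\in(-L,L]$, add $i$-markers until exactly $E$ rivals have $s_i\in(\theta-\tau,\theta)$. For each light $j$ and integer $t\in(-\Lambda L,\Lambda L]$, add one $j$-marker with $s_j\in((t-1)/\Lambda,\,t/\Lambda)$.

For $x\in B'$ and heavy $i$, put $\ell_i=\lfloor s_i(x)+\tau\rfloor$. Up to a constant independent of $x$, opinion $i$ gives the target at most $WE\ell_i$ points, with equality when $s_i(x)$ is an integer. Up to such a constant, a light opinion $j$ gives it $\Lambda s_j(x)$ points, with error at most $E+2$. By (6), there is an integer $U_{-1}$ such that
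$$\operatorname{score}(x)\le U_{-1}-\gamma\sum_i\ell_i+\omega.\tag{7}$$
If $x\in X\cap B'$ and its heavy values are integers, then also
$$\operatorname{score}(x)\ge U_{-1}-\gamma\sum_i\ell_i-\omega.\tag{8}$$
All later rivals have $|s_j|>L$ for every $j\in A$, so they affect these bounds only through $U_{-1}$.

**Step 4: setting the scores.** Let $U_e$ be the score core rival $e$ would receive if everyone ranked the target last.

A $+$-marker with $s_+=L+e+\frac12$ increases $U_e-U_{e-1}$ by one. A $-$-marker with $s_-=-(L+e+\frac12)$ decreases it by one. Neither changes any other consecutive difference. Using polynomially many such markers, arrange that
$$U_0=U_{-1}-\gamma k\nu-\omega,\qquad U_e=U_0+W\quad(e\ge1).\tag{9}$$

**Step 5: keeping the auxiliary rivals from winning.** First add $h(2\Lambda L+E+2)$ further $+$-markers with $s_+\in(-L-1,-L)$. Let $n_0$ be the number of candidates so far.

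Fix a vector $\zeta$ with negative coordinates such that $G\zeta$ has no zero entry. Add $n_1=mn_0+1$ *ballast* rivals $P(t\zeta)$, at equally spaced values $t\in[L',L'+1]$. Choose $L'=O(\nu^2)$ so that, for each $j$, their $s_j$-values exceed in magnitude those of all points of $B'$, all core rivals and all $j$-markers.

Let $w$ voters have $(G\zeta)_j<0$. They include all voters with basic opinions, so $m-w\le h<W\le w$. The ballast gives $wn_1$ points to the target and to each core rival. Both additions therefore preserve (9).

A marker receives at most $(m-W)n_1\le(w-1)n_1$ points from the ballast. Its earlier lead over the target was at most $mn_0$, so it now trails.

The $w$ voters rank the ballast in one order, and the others rank it in reverse. So a ballast rival receives at most $wn_1$ points from the rest of the ballast. Now count the points it receives for non-ballast candidates. Each of the other $m-w$ voters gives it at most $2\Lambda L+E+2$ more than the target. None of the $w$ voters gives it more than the target. The voter at $+$ gives the target at least $h(2\Lambda L+E+2)$ more, through the extra markers.

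Hence, wherever the target is in $B'$, only core rivals can outscore it.

**Step 6: correctness.** Suppose $H$ has a $k$-clique. Take $\ell$ from Lemma 1, extend it by zeros to $\xi$, and put $x=P(\xi)\in B'$. By (8) and (9), $x$ scores at least $U_0$. Some heavy opinion ranks it above each clause rival, so that rival scores at most $U_e-W=U_0$. Rival $0$ also scores at most $U_0$. Thus $x$ wins.

Conversely, suppose $x\in B'$ wins. No heavy opinion ranks it above rival $0$, which therefore scores at least $U_0-h$. By (7) and (9),
$$\gamma\Big(\sum_i\ell_i-k\nu\Big)\le2\omega+h<\gamma,$$
so $\sum_i\ell_i\le k\nu$. Since each $\ell_i\ge-L$, we also have
$$\operatorname{score}(x)\le U_0+3kL\gamma+2\omega<U_0+W-h.$$
The light voters alone cost a clause rival at most $h$ points. So some heavy opinion $i$ ranks $x$ above that rival. Its clause then contains a condition $(\ell_i\ge\theta)$ with $s_i(x)>\theta-\tau$, and this condition holds. Lemma 1, with all $\pi_i=1$, gives a $k$-clique.

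The numbers of voters and candidates are $O(\nu^{O(1)})$. So is a common denominator for all coordinates, including those of the winning points above. ∎

### A.3 Proof of the Lower Bound in Theorem 1

The proof of Proposition 1(4) gives an $l_1$ ball centered in $\{0,1\}^d$ whose frontier has dimension $\kappa$. Append a zero coordinate to its center and to every opinion. This leaves the frontier unchanged. Clamping a point to $[0,1]^d\times\{0\}$ improves its profile and keeps it in the ball, so the set $X$ of Step 1 lies in this box.

Run the construction of A.2 with $k=\lfloor(\kappa-2)/2\rfloor$ and two changes. In Step 2, take $x_j=(q_j,y_j^*)$, which by (5) lies outside every other ball $B_l$. Break ties by increasing the last coordinate, which strictly increases all distances to voters.

All candidates now lie in $[0,1]^d\times[0,d+2]$. Their coordinates, those of the intended winning points, and the radius of $B'$ have a common denominator $Z=O(\nu^{O(1)})$.

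Repeat each original issue $Z$ times. Replace the last coordinate by $(d+2)Z$ issues on which every voter has position $0$. Represent a coordinate value $t$ by $tZ$ ones followed by zeros. This multiplies all $l_1$ distances by $Z$, and we allow $Z$ times the radius of $B'$ in flips. A clique therefore yields a winning binary perception.

Conversely, map any binary perception to the real point that records the number of ones in each block, divided by $Z$. This divides its distances to voters by exactly $Z$, and its distance to the original target by at least $Z$. A winning binary perception thus yields a winning point of $B'$, and hence a clique. The ETH bound follows as in Theorem 5. ∎
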